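# Possibilistic Deduction without Colours: A Trichotomy for Possibility-Valued Clauses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lang, Dubois and Prade proved that possibilistic resolution is complete for propositional clauses weighted by necessity or possibility degrees. They noted that it fails for first-order possibility-valued clauses, and suggested colouring them. We determine what can be achieved without colours by any sound calculus whose lines are weighted first-order clauses without equality and whose rules have a bounded number of premises. Non-tautological possibility-valued clauses fall into three types. If the clause is equivalent to its ground part, two-premise rules are complete with at most quadratic overhead over coloured refutations, and propositional bases attain this bound up to a constant factor. If it is only equivalent to the clause obtained by renaming its literals apart, two-premise rules remain complete, but every such calculus needs exponentially long clauses on some bases with linear coloured refutations. For every other clause, for instance ¬p(x) ∨ q(x), no such calculus is complete, even when the rest of the base is ground and certain.

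## 1 INTRODUCTION

Possibilistic logic attaches to a classical formula a lower bound on its necessity (N) or on its possibility (Π). Lang, Dubois and Prade (1991) gave it a semantics that tolerates partial inconsistency, and reduced deduction to computing an inconsistency degree. They showed that their resolution rule (R) computes this degree for necessity-valued clauses, and for propositional clauses of both kinds. They also observed that (R) cannot refute {(p(x) (Π β)), (¬p(a) ∨ ¬p(b) (N 1))}. Their remedy, borrowed from modal logic, is to index or *colour* the Π symbols, so that descendants of the same Π-clause may be resolved together.

One counterexample to one rule does not show that the language has to be enriched, since a better rule might do. This paper considers all sound rules on weighted clauses with at most t premises, for a fixed t ≥ 2. The outcome depends on the Π-clause C involved in the contradiction. In the table, C is a non-tautological clause without equality, and s is the length of a coloured refutation.

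| Type | Condition on C | Example | Refutations without colours |
|---|---|---|---|
| I | equivalent to its k ground literals | p ∨ q | O(ks) lines suffice. For all k ≤ s, some propositional bases need Ω(ks). |
| II | not of type I, but equivalent to its literals renamed apart | p(x) ∨ q(y) | They always exist. For each such C, some bases need clauses with $2^{\Omega(s)}$ literals. |
| III | any other clause | ¬p(x) ∨ q(x) | For each such C, some bases have none. |

The counterexample above is of type II, and a two-premise rule removes it. The obstruction that no such rule removes is type III, which contains ordinary statements of the form "all p are q".

The closest earlier work, besides the 1991 paper and the handbook chapter of Dubois, Lang and Prade (1994), is that of Hollunder (1994). He bypasses clausal calculi by reducing possibilistic entailment to classical entailment tests, and we use his theorem. We know of no earlier limitation applying to all rules of this logic. Impossibility theorems for boundedly many premises exist for database dependencies (Casanova et al., 1984) and for syllogistic logics (Pratt-Hartmann and Moss, 2009). Vinyals et al. (2023) obtain a nearly quadratic separation for a different restriction of resolution, arising from clause learning. Borrowed techniques are credited where they are used.

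Section 2 defines the derivations and the three types. Section 3 proves the upper and lower bounds, and gives an example. The proof of the quadratic bound is in the Annex.

## 2 LANGUAGE, SEMANTICS AND DERIVATIONS

### 2.1 LANGUAGE AND SEMANTICS

We work in first-order logic without equality. A clause is a finite set of literals, read as a universally closed disjunction, and ⊥ is the empty clause. A clause is a tautology iff it contains two complementary literals. We write ¬L for the complement of the literal L, and ⊨ for classical entailment. For a clause E, the ground clause $E^*$ is obtained by replacing its variables by distinct new constants.

A *base* 𝓕 is a finite set of weighted formulas (φ (N α)), with 0 < α ≤ 1, and (φ (Π β)), with 0 ≤ β ≤ 1. Valuations of the same kind are ordered by their numbers, and Π-valuations lie below N-valuations.

A possibility distribution π maps the classical interpretations, together with an absurd interpretation $\omega_\bot$, into [0,1], and takes the value 1 somewhere. It satisfies (φ (N α)) if π ≤ 1 − α on the countermodels of φ. It satisfies (φ (Π β)) if its supremum over $\omega_\bot$ and the models of φ is at least β. We write ⊩ for the resulting consequence relation. Incons(𝓕) is the greatest valuation w such that 𝓕 ⊩ (⊥ w).

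Let $\mathcal F_{\ge\alpha}$ and $\mathcal F_{>\alpha}$ be the sets of classical formulas that have, in 𝓕, an N-weight at least α and greater than α respectively.

**Proposition 1** (Hollunder, 1994, Theorem 3.4). Let α > 0.

(i) 𝓕 ⊩ (φ (N α)) iff $\mathcal F_{\ge\alpha}\models\varphi$.

(ii) 𝓕 ⊩ (φ (Π α)) iff either $\mathcal F_{>0}\models\varphi$, or there is (ψ (Π β)) ∈ 𝓕 with β ≥ α and $\mathcal F_{>1-\beta}\cup\{\psi\}\models\varphi$.

Rule (R) derives a classical resolvent of two weighted clauses. From (N α) and (N β) the resolvent gets (N min(α,β)). From (N α) and (Π β) it gets (Π β) if α + β > 1. In all other cases it gets the vacuous valuation (Π 0).

### 2.2 DERIVATIONS WITH BOUNDEDLY MANY PREMISES

Let t ≥ 2. A *t-derivation* from 𝓕 is a sequence of weighted clauses, called lines, each of which belongs to 𝓕 or is a ⊩-consequence of at most t earlier lines. Lines may contain symbols foreign to 𝓕, and the steps need not be decidable. Every sound calculus on weighted clauses with at most t premises per rule produces t-derivations.

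A *conflict* is a pair (Γ, C), where Γ is a finite satisfiable set of clauses, C is a clause, and Γ ∪ {C} is unsatisfiable. We fix β > 0 and identify the conflict with the base

{(E (N 1)) : E ∈ Γ} ∪ {(C (Π β))},

whose inconsistency degree is (Π β). A *t-refutation* of the conflict is a t-derivation ending with (⊥ w) for some w > (Π 0). Our lower bounds therefore apply even to detecting that the base is inconsistent.

Colouring allows any classical resolution refutation of Γ ∪ {C} to be carried out, so classical refutations are our benchmark. For the upper bounds we accept as a classical step any inference from clauses A and B to a clause

$$D\supseteq (A\sigma\setminus\{K\})\cup(B\tau\setminus\{\neg K\}),$$

where σ, τ are substitutions and K is a literal. This covers resolution and factoring.

Call a clause *critical* if it is inconsistent with Γ.

**Proposition 2.** Consider a t-refutation of a conflict (Γ, C).

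(i) The clause of each N-line belongs to Γ or is implied by the clauses of at most t earlier N-lines. In particular, it is implied by Γ.

(ii) There are critical clauses $C=D_0,D_1,\dots,D_q=\bot$ and sets $\mathcal E_1,\dots,\mathcal E_q$, each consisting of at most t − 1 clauses of N-lines, such that $\mathcal E_i\cup\{D_{i-1}\}\models D_i$.

*Proof.* Part (i) follows from Proposition 1(i). For (ii), take a line (D w) with D critical and w > (Π 0), such as the last line. Since Γ is satisfiable, Γ ⊭ D. So this is not an N-line, and D is not implied by N-lines alone. If the line belongs to the base, then D = C. Otherwise Proposition 1(ii) gives a premise (D′ (Π γ)), with γ > 0, such that D′ and the N-premises imply D. Then Γ ∪ {D′} ⊨ D, so D′ is critical. We repeat the argument with this earlier line. ∎

### 2.3 THREE TYPES OF CLAUSES

From now on C is neither empty nor a tautology. Let gr(C) be the set of its ground literals. Let sp(C) be obtained by renaming the variables of each literal separately, so that no two literals share a variable. Then gr(C) ⊨ sp(C) ⊨ C. We say that C is of

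- *type I* if C ⊨ gr(C);
- *type II* if C ⊨ sp(C) but C ⊭ gr(C);
- *type III* if C ⊭ sp(C).

Thus C is of type III iff it has a model in which each of its literals is false for some values of the variables.

N.B.: The type is decidable for function-free clauses, but not in general. Indeed, it is undecidable whether a clause A implies a ground clause B (Schmidt-Schauß, 1988). We may suppose that neither is a tautology and that A has literals of both signs, the other cases being decidable. Give every predicate an extra argument, filled by a new variable in A and by a new constant e in B, and let C be the union of the resulting clauses. If A ⊨ B, then C is of type I. Otherwise take a model of A and ¬B with at least three elements. Use it when the extra argument is e, make all atoms true at a second value of this argument, and make all atoms false at the other values. This shows that C is of type III.

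## 3 AUTOMATED DEDUCTION WITHOUT COLOURS

### 3.1 COMPLETENESS FOR TYPES I AND II

Consider the following rule, where L shares no variable with A and α + β > 1:

$$\frac{(A\vee L\ \ (\Pi\ \beta))\qquad(\neg L\theta_1\vee\dots\vee\neg L\theta_m\ \ (N\ \alpha))}{(A\ \ (\Pi\ \beta))}\qquad(\mathrm R^*)$$

It is sound by Proposition 1. Indeed, the first clause is equivalent to ∀A ∨ ∀L, and the second contradicts ∀L.

**Proposition 3.** Let (Γ, C) be a conflict with C of type I or II. Put C′ = gr(C) in the first case and C′ = sp(C) in the second, and let k = |C′|. Suppose that Γ ∪ {C} has a classical refutation with s lines of at most W literals each. Then the conflict has a 2-refutation with at most k(s+1) + 2 lines. Each line has at most W + 1 literals for type I, and at most $W+2^s$ for type II.

*Proof.* We record the instances of C that are used, as with the answer literals of Green (1969). Fix a literal L of C, ground if C is of type I. To each line D of the classical refutation attach a set T(D) of complements of instances of L:

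- T(D) = ∅ if D ∈ Γ;
- T(C) = {¬L};
- T(D) = T(A)σ ∪ T(B)τ if D is inferred from A and B with the substitutions σ and τ.

The clause D ∪ T(D) belongs to Γ in the first case and is a tautology in the second. In the third it follows from A ∪ T(A) and B ∪ T(B) by a classical step. These clauses therefore form a 2-derivation of N-lines, ending with a clause $\neg L\theta_1\vee\dots\vee\neg L\theta_m$. We have $|T(D)|\le 2^s$, and |T(D)| ≤ 1 if L is ground.

Do this for each of the k literals that give rise to C′. Then infer (C′ (Π β)) from (C (Π β)), and remove the literals of C′ by k applications of (R*). ∎

For type I we have k ≤ s, since a classical step removes at most one ground literal from a premise. The overhead is then at most quadratic.

**Corollary.** Let 𝓕 be a base of clauses with arbitrary weights, none of whose Π-clauses is of type III. Then (⊥ Incons(𝓕)) has a 2-derivation from 𝓕.

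*Proof.* If Incons(𝓕) = (N α), apply classical resolution to $\mathcal F_{\ge\alpha}$. The case (Π 0) is trivial. If Incons(𝓕) = (Π β) with β > 0, Proposition 1 gives (C (Π β)) ∈ 𝓕 such that $(\mathcal F_{>1-\beta},C)$ is a conflict. If C is empty we are done. Otherwise use the proof of Proposition 3, giving the derived N-lines the least weight occurring in $\mathcal F_{>1-\beta}$. ∎

N.B.: Colouring can be imitated by naming, in the manner of Tseitin (1968). Replace (C (Π β)) by (e (Π β)) and (¬e ∨ C (N 1)), where e is a new atom. By Proposition 1 this preserves the inconsistency degree, and Proposition 3 then gives a refutation with s + O(1) lines. But the two new clauses are not consequences of the base. The results below measure the cost of doing without such a step.

### 3.2 INCOMPLETENESS FOR TYPE III

Let $\bar x$ be the tuple of variables of C, and let $\bar a^1,\dots,\bar a^m$ be disjoint tuples of distinct new constants. We write $L(\bar a^j)$ and $C(\bar a^j)$ for the corresponding ground instances.

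**Proposition 4.** Let C be of type III with k literals, and let m ≥ 2. There is a conflict (Γ, C), with Γ consisting of km + 1 ground clauses, that has a classical refutation with O(km) lines but has no t-refutation for any t ≤ m + 1.

*Proof.* Take new atoms $z_1,\dots,z_m$, and let Γ consist of

$$z_1\vee\dots\vee z_m\qquad\text{and}\qquad \neg z_j\vee\neg L(\bar a^j)\quad(1\le j\le m,\ L\in C).$$

Classically, each $\neg z_j$ is obtained from C in k steps, and m more steps give ⊥. Put

$$B_j=C(\bar a^j)\cup\{\neg z_j\}\cup\{z_i: i\ne j\}.$$

This ground clause is not a tautology, and every interpretation falsifying it is a model of Γ. In particular Γ is satisfiable. Call the atoms $z_j$ and the constants of the $\bar a^j$ the *special* symbols.

*(a) A critical clause D contains no special symbol.* We use an argument of Gottlob (1987). Fix j, and take the Herbrand interpretation that falsifies $B_j$ and makes all other ground atoms true. It satisfies Γ, so it falsifies a ground instance of D. Hence every positive literal of D has an instance in $B_j$. Making all other ground atoms false instead gives the same conclusion for the negative literals.

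So every literal of D has an instance in every $B_j$. But $z_j$ has no instance in $B_j$. For i ≠ j, neither $\neg z_j$ nor a literal containing a constant of $\bar a^j$ has an instance in $B_i$. This proves (a).

*(b) If Γ ⊨ E and E is not a tautology, then either E contains some $\neg z_i$, or for every j it contains $z_j$ or some $\neg L(\bar a^j)$.* Indeed, no interpretation falsifies both $E^*$ and $B_j$. So $E^*$, and hence E, contains the complement of a literal of $B_j$.

Since C is of type III, it has a model M in which each literal L of C is falsified by some tuple $\bar b_L$. Interpret in M, arbitrarily, all the remaining symbols except the special ones.

*(c) Any m or fewer clauses implied by Γ are true in a common expansion of M to the special symbols.* Ignore tautologies. For each clause containing some $\neg z_i$, choose one such i and make $z_i$ false. Enough indices remain to give each of the other clauses an index j of its own. By (b), such a clause contains $z_j$ or some $\neg L(\bar a^j)$. Make $z_j$ true in the first case, and interpret $\bar a^j$ by $\bar b_L$ in the second.

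Now suppose that there is a t-refutation with t − 1 ≤ m, and apply Proposition 2. We show by induction that every $D_i$ is true in M, which makes sense by (a). This holds for $D_0=C$. If $D_{i-1}$ is true in M, then by (c) some expansion of M satisfies $\mathcal E_i\cup\{D_{i-1}\}$, and hence $D_i$. By (a), $D_i$ is true in M. So ⊥ is true in M, a contradiction. ∎

For a fixed C, some step must therefore have a number of premises proportional to the number of clauses in the base. Together with Section 3.1, this gives the exact reach of completeness.

**Corollary.** Let 𝒦 be a class of clauses. The following are equivalent:

(i) some sound calculus on weighted clauses, with a bounded number of premises, derives (⊥ Incons(𝓕)) from every clausal base 𝓕 whose Π-clauses lie in 𝒦;

(ii) some such calculus with two premises does so;

(iii) 𝒦 contains no clause of type III.

One may try a limited form of colouring, in which a line can hold a few clauses under one valuation. For monadic clauses this does not help. The proof uses the locality argument from lower bounds on clause space (Alekhnovich et al., 2002).

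**Proposition 5.** Let C be of type III, with all its predicate and function symbols of arity at most one. For all r ≥ 1 and t ≥ 2, there is a conflict (Γ, C) with Γ ground that has no t-refutation, even if each line may be a weighted conjunction of up to r clauses.

*Proof.* Let m = rt, and let Γ consist of all the clauses $\neg L_1(\bar a^1)\vee\dots\vee\neg L_m(\bar a^m)$ with $L_1,\dots,L_m\in C$. It says that some $C(\bar a^j)$ is false, so (Γ, C) is a conflict. As in (b), a non-tautological clause implied by Γ contains, for every j, some $\neg L(\bar a^j)$. Proposition 2 holds with the same proof. Now each $D_i$ is a conjunction of at most r clauses, and each $\mathcal E_i$ has at most (t−1)r clauses.

Take M as before. Interpret predicates foreign to C as empty, and function symbols foreign to the base as constant maps. We show that each $D_i$ can be made true by fixing the values of at most r tuples $\bar a^j$, whatever the values of the others. This holds for C and fails for ⊥.

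Suppose that it holds for $D_{i-1}$. Satisfy each non-tautological clause of $\mathcal E_i$ by fixing one further tuple, which is possible since r + (t−1)r = m. Then $D_i$ is true whatever the values of the free tuples.

The value of any literal depends on at most one variable or one constant of the tuples. So a clause K of $D_i$ is equivalent to $\forall K_0\vee K_1\vee\dots\vee K_m$, where the value of $\forall K_0$ is fixed and that of $K_j$ depends only on $\bar a^j$. If $\forall K_0$ is true, or some $K_j$ is true for all values of $\bar a^j$, then K needs no tuple to be fixed. Otherwise we can falsify $K_j$ for all free j at once, so $K_j$ is true for some fixed j. Keeping at most one fixed tuple for each clause of $D_i$ completes the induction. ∎

### 3.3 AN EXPONENTIAL BOUND FOR TYPE II

The exponential term in Proposition 3 cannot be avoided for any clause of type II.

**Proposition 6.** Let C be a clause that is not of type I. For every n ≥ 1 there is a conflict (Γ, C) of size O(n), with a classical refutation of O(n) lines of O(1) literals, such that every t-refutation contains a clause with at least $2^{n/(t-1)}$ literals. The implied constants depend only on C.

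*Proof.* Take a new unary function symbol $h_x$ for each variable x of C. For a non-ground literal L of C and a term u, let L[u] be obtained by replacing each x by $h_x(u)$. Both L and u can be read off from L[u], by looking at the outermost new symbols. Since C is not a tautology, the literals L[u] and the literals of gr(C) include no complementary pair.

Take also new unary function symbols f and g, a new constant c, and new unary predicates $P_j,Q_j$ for 0 ≤ j ≤ n. We say that $P_j$ and $Q_j$ have *level* j. With y a variable, Γ consists of:

1. ¬L, for L ∈ gr(C);
2. $\neg L[y]\vee R(y)$, for non-ground L ∈ C and $R\in\{P_0,Q_0\}$;
3. $\neg P_{j-1}(f(y))\vee\neg Q_{j-1}(g(y))\vee R(y)$, for 1 ≤ j ≤ n and $R\in\{P_j,Q_j\}$;
4. $\neg P_n(c)\vee\neg Q_n(c)$.

Classically, C and the clauses 1 and 2 give $P_0(y)$ and $Q_0(y)$. Each further level takes four steps, and clause 4 then gives ⊥.

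*(a) Γ is satisfiable, and a critical clause contains no $P_j$ or $Q_j$.* Take a Herbrand interpretation that falsifies gr(C) and all the ground L[u]. Make at most one of the predicates $P_j,Q_j$ true everywhere, and all the others false everywhere. This is a model of Γ. Any given literal on these predicates is true everywhere in one of these models.

Since C ⊭ gr(C), there is a model M of C in which gr(C) is false. Interpret in M, arbitrarily, all the remaining symbols except the $P_j,Q_j$. For 1 ≤ i ≤ n, let $M_i$ be the expansion in which the predicates of level less than i are true everywhere, and those of level at least i are false everywhere.

*(b) If Γ ⊨ E, and E is false in $M_i$ and in $M_{i'}$ with i ≤ i′, then $|E|\ge 2^{i'-i+1}$.* The clause E is not a tautology, and contains no ¬L with L ∈ gr(C). Its negative literals on the $P_j,Q_j$ have level less than i, and its positive ones have level at least i′. Suppose that $|E|<2^{i'-i+1}$. We build a Herbrand model H of Γ that falsifies $E^*$.

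On the predicates other than the $P_j,Q_j$, let H falsify the literals of $E^*$, the literals of gr(C), and every ground L[u] whose complement is not in $E^*$. These requirements are compatible. On the $P_j,Q_j$, let H be the least interpretation that satisfies the clauses 2 and 3 and makes true the atoms occurring negatively in $E^*$.

Let $S_j$ be the set of ground terms u such that $P_j(u)$ or $Q_j(u)$ is true in H. Let $\nu_j$ be the number of negative literals of level j in $E^*$, and ν the number of its literals of the form ¬L[u]. Then $|S_0|\le\nu+\nu_0$. A term u enters $S_j$ through a clause 3 only if f(u) and g(u) both lie in $S_{j-1}$, and these pairs are disjoint for distinct u. Hence

$$|S_j|\le \tfrac12|S_{j-1}|+\nu_j .$$

It follows that $|S_{i-1}|\le|E|$. Since $\nu_j=0$ for j ≥ i, we get $|S_j|\le 2^{-(j-i+1)}|E|$ for such j. So $S_j$ is empty for i′ ≤ j ≤ n. Thus H satisfies clause 4 and falsifies the remaining positive literals of $E^*$. This contradicts Γ ⊨ E, and proves (b).

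Suppose now that all clauses of a t-refutation have at most W literals, with $(t-1)\log_2W<n$. By (b), the clause of an N-line is false in at most $\log_2W$ of the structures $M_1,\dots,M_n$. So each set $\mathcal E_i$ of Proposition 2 is true in one of these structures. By (a) and induction, as in Proposition 4, every $D_i$ is true in M. This is impossible for ⊥. ∎

### 3.4 A QUADRATIC BOUND FOR TYPE I

In the propositional case (R) is complete, but it can use a Π-clause only once. The next result gives the price of this restriction, up to a constant factor. It also shows that no rule with a fixed number of premises does better.

**Proposition 7.**

(i) Let (Γ, C) be a propositional conflict with |C| = k and a classical refutation of s lines. Then it has a refutation by (R) with at most k(s+1) + 1 lines.

(ii) For all sufficiently large s and all k with 1 ≤ k ≤ s, there is a propositional conflict with |C| = k, with O(s) literal occurrences, and with a classical refutation of at most 7s lines, such that every t-refutation has at least $k(2^{1-t}s-1)$ lines.

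The proof is in the Annex. For k = s and fixed t, we obtain bases of size Θ(s) whose coloured refutations have O(s) lines, while all refutations without colours have Ω(s²) lines.

### 3.5 ILLUSTRATIVE EXAMPLE

Suppose it is possible to degree 0.8 that every candidate supported by John is elected. Suppose also it is certain that Mary or Peter is supported by him and loses:

- (¬Supports(John, x) ∨ Elected(x) (Π 0.8))
- (z₁ ∨ z₂ (N 1))
- (¬z₁ ∨ Supports(John, Mary) (N 1)), (¬z₁ ∨ ¬Elected(Mary) (N 1))
- (¬z₂ ∨ Supports(John, Peter) (N 1)), (¬z₂ ∨ ¬Elected(Peter) (N 1))

The inconsistency degree is (Π 0.8). The first clause is of type III, as is shown by a world with one supported winner and one unsupported loser. One easily derives (¬z₁ (Π 0.8)) and (¬z₂ (Π 0.8)), but these lines no longer record that they speak of the same world. This is the base of Proposition 4 with m = 2, so no sound rules with up to three premises detect any inconsistency in it. With m candidates, m + 1 premises are not enough.

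If the first clause is replaced by (Elected(x) (Π 0.8)), which is of type II, the difficulty disappears. Rule (R) gives (¬Elected(Mary) ∨ ¬Elected(Peter) (N 1)), and one application of (R*) gives (⊥ (Π 0.8)).

## CONCLUSION

With sound rules of bounded arity on weighted clauses without equality, the completeness theorem of Lang, Dubois and Prade extends to the possibility-valued clauses of types I and II, and to no other non-tautological clause. Even where it extends, colouring saves in the worst case a factor equal, up to a constant, to the number of literals for type I, and an exponential number of literals for type II.

Two questions remain open. Our proofs use the absence of equality, and the classification may change when it is present. Also, Proposition 5 covers only monadic clauses. We do not know which other clauses of type III admit a complete calculus when a line may hold boundedly many clauses.

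### Annex: Proposition 7

Here a resolution step is an ordinary propositional one. We first recall a standard fact.

**Lemma.** If at most t propositional clauses imply a non-tautological clause D, then a subclause of D can be derived from them in at most $2^{t-1}-1$ resolution steps.

*Proof.* We use induction on t. Discard the premises that are tautologies or contain the complement of a literal of D. The others still imply D. If one of them is contained in D, we are done. Otherwise some atom x outside D occurs in them with both signs, for else we could satisfy them all while falsifying D. The premises without ¬x imply D ∨ x, and those without x imply D ∨ ¬x. Each group has at most t − 1 members. Apply the induction hypothesis twice, and resolve on x if necessary. ∎

**Proof of (i).** Apply the Lemma, with t = 2, along the N-lines built for a literal L in Proposition 3. In at most s lines, (R) derives a subclause of ¬L from Γ. This subclause is not empty, since Γ is satisfiable. Do this for each L ∈ C, and then resolve the k unit clauses with C. ∎

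**Proof of (ii).**

*A formula of prescribed difficulty.* For an unsatisfiable clause set F, let ℓ(F) be the least number of steps in a resolution refutation. The pigeonhole formula with n holes has O(n³) literal occurrences, and each of its clauses is all positive or all negative. It needs $2^{\Omega(n)}$ steps (Haken, 1985). Choose n = O(log s) so that it needs at least s steps.

For any F and any atom x,

$$\ell(F)\le \ell(F|_{x=0})+\ell(F|_{x=1})+1 .$$

Assign the atoms of the pigeonhole formula one by one, always choosing the value with the larger ℓ. At the end ℓ = 0. The last formula F in this sequence with ℓ(F) ≥ s therefore satisfies s ≤ ℓ(F) < 2s. It has no empty clause, so it splits into positive clauses $F^+$ and negative clauses $F^-$. It has O(log³ s) literal occurrences.

*The conflict.* Let $r=\lceil\sqrt k\,\rceil$, and choose a set J of k pairs in {1,…,r}². Take new atoms $e_{ab}$, $y_a$ and $z_b$, which we call *guards*. Put $C=\bigvee_{(a,b)\in J}e_{ab}$, and let Γ consist of

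- $\neg e_{ab}\vee y_a$ and $\neg e_{ab}\vee z_b$, for (a,b) ∈ J;
- $\neg y_a\vee A$, for 1 ≤ a ≤ r and $A\in F^+$;
- $\neg z_b\vee B$, for 1 ≤ b ≤ r and $B\in F^-$.

The base has O(s) literal occurrences.

Classically, k steps turn C into a disjunction of atoms $y_a$, and k other steps turn it into a disjunction of atoms $z_b$. Each clause of F then follows in at most r steps, and we refute F. Counting the initial clauses, this uses at most 4k + 2r|F| + 2s lines, which is at most 7s for large s.

The following assignments are models of Γ:

- all guards false, and the atoms of F arbitrary;
- one $y_a$ the only true guard, and all atoms of F true;
- one $z_b$ the only true guard, and all atoms of F false.

So (Γ, C) is a conflict. Moreover, every literal on the atoms of the base, other than the positive literals $e_{ab}$, is true in some model of Γ. Hence a critical clause on these atoms is a subclause of C.

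*Each pair needs many lines.* Take a t-refutation and apply Proposition 2. Discard the tautological N-lines, and delete all literals whose atoms are foreign to the base. The conclusions of Proposition 2 are preserved. Indeed, if clauses on the atoms of the base imply a non-tautological clause, then they imply its part on these atoms. Now every $D_i$ is a subclause of C.

For (a,b) ∈ J, let $\rho_{ab}$ make $e_{ab},y_a,z_b$ true and all other guards false. It reduces Γ to F. Say that an N-line E is *charged to* (a,b) if $\rho_{ab}$ does not satisfy E and E contains no clause of F. Let $n_{ab}$ be the number of these lines. No clause of Γ is charged.

There is an i with $e_{ab}\in D_{i-1}\setminus D_i$. Then $\rho_{ab}$ satisfies $D_{i-1}$ and falsifies $D_i$, so the restriction of $\mathcal E_i$ by $\rho_{ab}$ is unsatisfiable.

Go through the N-lines in order. For each one that $\rho_{ab}$ does not satisfy, derive from F a subclause of its restriction. An uncharged line costs no step. By the Lemma, a charged line costs fewer than $2^{t-1}$ steps. One more use of the Lemma, on $\mathcal E_i$, refutes F. Hence $s\le 2^{t-1}(n_{ab}+1)$.

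*No line is charged to two pairs.* Let E be charged to (a,b). We claim that E contains $\neg e_{ab}$, or contains both $\neg y_a$ and $\neg z_b$.

Suppose that E contains neither $\neg e_{ab}$ nor $\neg y_a$. Make $z_b$ the only true guard, and make an atom of F true exactly when its negation occurs in E. This assignment falsifies E. It satisfies every $B\in F^-$, because B is not contained in E. So it is a model of Γ, which contradicts Γ ⊨ E. The case where E contains neither $\neg e_{ab}$ nor $\neg z_b$ is symmetric, and the claim follows.

If (a′,b′) ≠ (a,b), then $\rho_{a'b'}$ makes $e_{ab}$ false, and makes at least one of $y_a,z_b$ false. By the claim it satisfies E, so E is not charged to (a′,b′).

The refutation therefore has at least $\sum_{(a,b)\in J}n_{ab}\ge k(2^{1-t}s-1)$ lines. ∎
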